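\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{A Short Proof of Cost Effectiveness for Peer-to-Peer Secondary Frequency Control with Instantaneous Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulation resources that exchange marginal costs with their neighbors can share a changing load almost optimally. Wu, Kar and Hug showed this for their consensus-plus-global-innovation controller: with quadratic costs, instantaneous resources and a spectral connectivity condition, the dispatch stays within $c\epsilon$ of the optimum when the load moves by less than $\epsilon$ per time slot. Their argument also takes a small consensus gain and tacitly requires a nearly optimal start. We give a short, self-contained proof in the same setting. Instead of following the moving optimum, we measure the distance to the fixed line on which all optimal dispatches lie. The connectivity condition then makes the consensus term remove as much distance as a load change can add, and a one-line induction completes the argument. The proof also sharpens the result. From an optimal start, the excess cost of $n$ resources never exceeds $M\epsilon^2/n$, where $M$ is the largest quadratic cost coefficient, for every admissible graph and gain.
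\end{abstract}

\section{Introduction}
\label{intro}

As frequency regulation passes from a few large plants to many small resources, it becomes harder for a control center to know what each contribution costs. Communication among the resources offers a remedy, since neighbors can compare marginal costs and shift power toward the cheaper unit. The load keeps moving while they do so. It is therefore important to know how far the dispatch can fall behind the optimum.

\subsection{Scope of the Work}

Wu, Kar and Hug answer this question for their consensus-plus-global-innovation scheme in \cite[Theorem~2]{wkh}, the main theorem of that paper. It concerns resources that have quadratic costs, follow their control signals instantly, and communicate over a sufficiently well connected graph. If the load changes by less than $\epsilon$ per time slot, every control signal and every marginal cost stays within $c\epsilon$ of its optimal value. The constant $c$ is to depend on the costs and the graph alone.

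Our purpose is to prove this theorem more simply. Two of its hypotheses do not appear in its printed statement. The consensus gain is taken small in the course of the original proof, and the initial error has to be of order $\epsilon$, as it is for a system starting from rest. We state both explicitly and show that the conclusion fails if either is simply dropped. We do not revisit the frequency stability analysis of \cite{wkh}.

\subsection{Related Work}

The closest work is the proof in \cite{wkh}, which is the only proof of this particular theorem that we know. It derives a recursion for the optimal price and subtracts it from the recursion for the local prices. It then symmetrizes the iteration matrix and converts between two norms at every step. We keep two of its observations: the iteration is symmetric after weighting by the costs, and power balance is an orthogonality relation.

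The theorem is also related to the literature on distributed allocation and tracking. For a constant load, the scheme is a center-free method of the kind introduced by Ho \emph{et al.} in \cite{ho} and analyzed by Xiao and Boyd in \cite{xiao}. For a varying load, it is a weighted form of dynamic average consensus, which Zhu and Mart\'inez study in \cite{zhu} and Kia \emph{et al.} survey in \cite{kia}. The usual analysis there forms the tracking error, splits off the consensus direction by a change of coordinates, and sums the response of the remaining system; see, for example, Moradian and Kia \cite{moradian}.

Like these arguments, ours weighs a contraction against a bounded input. Measuring contraction by the distance to an invariant subspace is a known device, which De Pasquale \emph{et al.} treat systematically in \cite{depasquale}. Our bound on the input is equivalent to the inequality of Shisha and Mond \cite{shisha} between the arithmetic and harmonic means, and we prove it in one line. What we add is the observation that, for the distance defined by the cost itself, this inequality exactly complements the connectivity condition of \cite{wkh}.

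\subsection{Our Contributions}

We are guided by one question: \emph{can the tracking error be bounded without describing how the optimum moves?} The answer is yes, and it brings the following results for quadratic costs and instantaneous resources.

\begin{itemize} \itemsep 2pt
\item \emph{A Short Proof:} The theorem follows from two elementary estimates and the identity $\sqrt m+(\sqrt M-\sqrt m)=\sqrt M$, where $m$ and $M$ are the extreme quadratic cost coefficients. We need no recursion for the optimal price or the error vector, no change of norm during the iteration, and no series. The only outside tool is the finite-dimensional spectral theorem.
\item \emph{An Explicit Constant:} Under the connectivity condition, with a small gain and an optimal start, the excess cost is at most $M\epsilon^2/n$. The resulting $c$ involves neither the graph nor the gain.
\item \emph{General Graphs and Starts:} The same estimates cover every connected graph with a small enough gain, and every initial state. The constant then depends on the spectral gap, and a decaying transient appears.
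\end{itemize}

Section~\ref{system} sets up the model, and Section~\ref{analysis} contains the theorem and its entire proof. Section~\ref{gene} treats general graphs and initial states. Section~\ref{example} tests the hypotheses and the constant on two resources, and Section~\ref{conclusions} closes with open directions.

\section{System Model}
\label{system}

\subsection{Notations}
\begin{itemize}
\item $\Omega=\{1,\dots,n\}$: The regulation resources, $n\ge2$.
\item $t=0,1,\dots$: The time slots, over a finite or infinite horizon.
\item $\Delta P_L(t)$: The load deviation, with increments $\delta_t=\Delta P_L(t+1)-\Delta P_L(t)$.
\item $\bu(t)$: The vector of control signals $u_i(t)$.
\item $a_i>0$: The quadratic cost coefficient of resource $i$.
\item $m=\min_i a_i$, $M=\max_i a_i$, and $\Lambda=\mathrm{diag}\{(2a_i)^{-1}\}$.
\item $\Omega_i$: The neighbors of $i$ in the undirected communication graph.
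\item $L$: The Laplacian of that graph. It is symmetric and positive semidefinite, and $L\one=\boldsymbol{0}$.
\end{itemize}

\subsection{Economic Dispatch}

As in \cite{wkh}, the resources have a common linear cost coefficient, so only the quadratic terms affect the dispatch. The optimum $\bu^*(t)$ minimizes $\sum_i a_iu_i^2$ subject to $\sum_i u_i=\Delta P_L(t)$. Together with the optimal price $\lambda^t$, it is determined by
\begin{equation}\label{opt}
2a_iu_i^*(t)=\lambda^t \ \ (i\in\Omega),\qquad \textstyle\sum_i u_i^*(t)=\Delta P_L(t).
\end{equation}

\subsection{Consensus + Global Innovation Control}

Cost effectiveness is studied under the following idealization, which is Assumption~3 of \cite{wkh}.

\vspace{0.1cm}
\begin{assumption}\label{instant}
The output of each resource $i$ in slot $t$ equals its control signal $u_i(t)$.
\end{assumption}
\vspace{0.1cm}

The marginal cost of resource $i$ is then $\lambda_i^t=2a_iu_i(t)$, and the control law \cite[(17)--(19)]{wkh} with gain $\beta>0$ reads
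\begin{equation}\label{law}
\begin{aligned}
u_i(t+1)={}&u_i(t)-\beta\textstyle\sum_{l\in\Omega_i}(\lambda_i^t-\lambda_l^t)\\
&+n^{-1}\big(\Delta P_L(t+1)-\textstyle\sum_j u_j(t)\big).
\end{aligned}
\end{equation}
The first line is the consensus step. It multiplies $\bu(t)$ by
\begin{equation}
W=I-\beta L\Lambda^{-1}.
\end{equation}
The second line is the global innovation, which divides the power mismatch equally.

\section{Analytical Performance Evaluation}
\label{analysis}

\subsection{Connectivity and Gain}

The matrix $W$ is the transpose of the matrix $I-\beta\Lambda^{-1}L$ used in \cite{wkh}, so the two have the same eigenvalues. These are real and the largest is $1$, as Step~1 below confirms. We list them with multiplicity as $1=\mu_1\ge\mu_2\ge\dots\ge\mu_n$. The connectivity condition \cite[(34)]{wkh}, in which $\mu_2$ is written $1-\rho$, is
\begin{equation}\label{conn}
\mu_2\sqrt{M/m}<1.
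\end{equation}
The proof in \cite{wkh} also takes $\beta$ small enough that $\mu_n\ge0$. We need only the following consequence of these two requirements:
\begin{equation}\label{cond}
\sigma:=\max_{k\ge2}|\mu_k|\le\sqrt{m/M}.
\end{equation}

\subsection{Cost Effectiveness}

The signals are deviations from a schedule, so a system at rest has $\bu(0)=\boldsymbol{0}$ and $\Delta P_L(0)=0$. We allow any optimal start here, and take up all other starts in Section~\ref{gene}.

\vspace{0.1cm}
\begin{theorem}\label{main}
Suppose that Assumption~\ref{instant} and (\ref{cond}) hold, that $\bu(0)=\bu^*(0)$, and that $|\delta_t|\le\epsilon$ for all $t$. Then, for all $t$,
\begin{equation}\label{bound}
\textstyle\sum_i a_i\big(u_i(t)-u_i^*(t)\big)^2\le M\epsilon^2/n.
\end{equation}
In particular, with $c=n^{-1/2}\max\{2M,\sqrt{M/m}\}$, every resource $i$ satisfies
\begin{equation}\label{goal}
|\lambda_i^t-\lambda^t|\le c\epsilon,\qquad |u_i(t)-u_i^*(t)|\le c\epsilon.
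\end{equation}
\end{theorem}
\vspace{0.1cm}

\noindent\emph{Proof:} Give $\mathbb{R}^n$ the inner product $\langle\bx,\by\rangle=\sum_i a_ix_iy_i$ and its norm $\|\cdot\|$. Let $d(\bx)$ be the distance from $\bx$ to the line of equal marginal costs,
\[
\mathcal{E}=\{\by: a_1y_1=\dots=a_ny_n\}.
\]
It is the length of the component of $\bx$ in $\mathcal{E}^\perp$, hence a seminorm. Note that $\mathcal{E}^\perp$ consists of the vectors with zero sum.

\vspace{0.1cm}
\emph{Step 1 (consensus).} The matrix $W$ fixes each point of $\mathcal{E}$, since $L\one=\boldsymbol{0}$. It is self-adjoint with no eigenvalue above $1$, since
\begin{equation}\label{sym}
\langle\bx,(I-W)\by\rangle=\tfrac{\beta}{2}(\Lambda^{-1}\bx)^TL(\Lambda^{-1}\by).
\end{equation}
It therefore acts on $\mathcal{E}^\perp$ with eigenvalues $\mu_2,\dots,\mu_n$, and the spectral theorem gives $d(W\bx)\le\sigma d(\bx)$.

\vspace{0.1cm}
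\emph{Step 2 (innovation).} Compare $\one$ with the point of $\mathcal{E}$ whose entries are $\sqrt{mM}/a_i$. Both $a_i$ and $mM/a_i$ lie in $[m,M]$, so
\begin{equation}\label{innov}
d(\one)^2\le\sum_i\Big(\sqrt{a_i}-\sqrt{mM/a_i}\Big)^2\le n\big(\sqrt M-\sqrt m\big)^2.
\end{equation}

\emph{Step 3 (induction).} The balance $\sum_i u_i(t)=\Delta P_L(t)$ holds at $t=0$ by hypothesis, and at every later time by summing (\ref{law}) over $i$. Thus (\ref{law}) becomes $\bu(t+1)=W\bu(t)+(\delta_t/n)\one$, and Steps 1 and 2 give
\begin{equation}\label{step}
d(\bu(t+1))\le\sigma\,d(\bu(t))+\big(\sqrt M-\sqrt m\big)\frac{\epsilon}{\sqrt n}.
\end{equation}
We have $d(\bu(0))=0$. If $d(\bu(t))\le\sqrt M\epsilon/\sqrt n$, then by (\ref{cond}),
\[
d(\bu(t+1))\le\Big(\sqrt m+\big(\sqrt M-\sqrt m\big)\Big)\frac{\epsilon}{\sqrt n}=\sqrt M\frac{\epsilon}{\sqrt n}.
\]
Hence this bound holds at all times.

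By (\ref{opt}) and the balance, $\bu^*(t)\in\mathcal{E}$ and $\bu(t)-\bu^*(t)\in\mathcal{E}^\perp$. So $d(\bu(t))=\|\bu(t)-\bu^*(t)\|$, which proves (\ref{bound}). Keeping one term of the sum gives $|u_i(t)-u_i^*(t)|\le\epsilon\sqrt{M/(na_i)}$. Multiplying by $2a_i$ gives $|\lambda_i^t-\lambda^t|\le2\epsilon\sqrt{Ma_i/n}$. Both are at most $c\epsilon$.
$\hfill\blacksquare$

\vspace{0.1cm}
By Pythagoras, the left side of (\ref{bound}) equals $\|\bu(t)\|^2-\|\bu^*(t)\|^2$. Theorem~\ref{main} thus bounds the extra cost paid in each slot for using the distributed scheme in place of the centralized dispatch.

\vspace{0.1cm}
\noindent\emph{Remark:} The change of norm in \cite[(45)]{wkh} leads to the contraction factor $\mu_2\sqrt{M/m}$, and (\ref{conn}) is spent on keeping that factor below one. The final summation, left to the reader there, produces a constant proportional to $(1-\mu_2\sqrt{M/m})^{-1}$. For unequal costs, this depends on $\beta$ and diverges at the boundary of (\ref{conn}). Above, the same condition is spent on absorbing the innovation, which is why $\beta$ and the graph disappear from $c$.

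\vspace{0.1cm}
\noindent\emph{Remark:} Projecting onto $\mathcal{E}$ gives $d(\one)^2=\sum_i a_i-n^2/\sum_i a_i^{-1}$. So (\ref{innov}) says that the arithmetic mean of the $a_i$ exceeds their harmonic mean by at most $(\sqrt M-\sqrt m)^2$. This is the inequality of \cite{shisha} mentioned earlier.

\section{Generalization to Other Graphs and Starts}
\label{gene}

Inequality (\ref{step}) does not rely on (\ref{cond}), and for $t\ge1$ it does not rely on the initial state. This gives a wider statement with no further estimates. Write $E_t=\|\bu(t)-\bu^*(t)\|$ in the cost-weighted norm above.

\vspace{0.1cm}
\begin{theorem}\label{general}
Suppose that Assumption~\ref{instant} holds, $\sigma<1$, and $|\delta_t|\le\epsilon$ for all $t$. For every $\bu(0)$ and every $t\ge1$,
\begin{equation}
E_t\le R+\sigma^{t-1}(E_1-R),\qquad R=\frac{\sqrt M-\sqrt m}{1-\sigma}\,\frac{\epsilon}{\sqrt n},
\end{equation}
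where $\sigma^0=1$.
\end{theorem}
\vspace{0.1cm}

\noindent\emph{Proof:} For $t\ge1$ the balance holds whatever the start, so $E_t=d(\bu(t))$ and (\ref{step}) applies. It reads $E_{t+1}-R\le\sigma(E_t-R)$, and the claim follows by induction.
$\hfill\blacksquare$

\vspace{0.1cm}
Under (\ref{conn}) with $\mu_n\ge0$, we have $\sigma<1$ and $R\le\epsilon\sqrt{M/n}$. A start with $E_1\le K\epsilon$ therefore keeps $E_t\le\max\{K,\sqrt{M/n}\}\epsilon$ for all $t\ge1$. From any other start, the bound on $E_t$ in Theorem~\ref{main} holds up to a geometrically decaying term.

The hypothesis $\sigma<1$ is met on every connected graph once $\beta$ is small. Indeed, for a connected graph, (\ref{sym}) is positive whenever $\by=\bx\notin\mathcal{E}$, so $\mu_2<1$. Also $\mu_n\to1$ as $\beta\to0$.

\section{A Two-resource Example}
\label{example}

Consider two linked resources with $a_1=M>a_2=m$, starting in power balance. The second eigenvalue of $W$ is $\mu=1-2\beta(M+m)$. The errors of the two resources are $e_t=u_1(t)-u_1^*(t)$ and $-e_t$. Since $u_1^*(t)=m\Delta P_L(t)/(M+m)$ and $\lambda_1^t-\lambda_2^t=2(M+m)e_t$, the law (\ref{law}) gives
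\begin{equation}
e_{t+1}=\mu e_t+\gamma\delta_t,\qquad \gamma=\frac{M-m}{2(M+m)}.
\end{equation}

\subsection{Need for the Tacit Hypotheses}

First let $0<\mu<\sqrt{m/M}$ and $e_0\neq0$, and keep the load constant. Then $e_t=\mu^te_0\ne0$, while $\epsilon$ may be arbitrarily small. So (\ref{goal}) cannot hold without a restriction on the start.

Next let $e_0=0$, and take $\beta$ so large that $\mu<-1$. Condition (\ref{conn}) holds as written. Yet a single load step $\delta_0\ne0$ gives $e_t=\gamma\delta_0\mu^{t-1}$ for $t\ge1$, which is unbounded. So (\ref{goal}) cannot hold without a restriction on the gain.

\subsection{Tightness of the Bound}

Finally, let $e_0=0$, $\mu=\sqrt{m/M}$, and $\delta_t=\epsilon$ for all $t$. Then $e_t\to\gamma\epsilon/(1-\mu)$, and the excess cost $(M+m)e_t^2$ tends to
\begin{equation}
\frac{(\sqrt M+\sqrt m)^2}{2(M+m)}\cdot\frac{M\epsilon^2}{2}.
\end{equation}
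The first factor approaches $1$ as $m\to M$. Hence the right side of (\ref{bound}) cannot be multiplied by any absolute constant smaller than one.

\section{Future Work and Conclusions}
\label{conclusions}

We have derived the cost effectiveness theorem of \cite{wkh} from one invariant. With instantaneous resources and under (\ref{cond}), a dispatch that starts optimally never moves farther than $\epsilon\sqrt{M/n}$, in the norm defined by the cost, from the line of equal marginal costs.

Two extensions lie outside this argument. With governor and turbine lags, the outputs no longer balance the load in each slot, so an invariant would have to include the physical states. With capacity limits or nonquadratic costs, the optimal dispatches generally form a curve, and the distance to it is no longer a seminorm. It would be useful to know whether an equally short proof exists in either case.

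\end{document}
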